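# Joint Decoding of Random Projections: A Classification of Threshold Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coded random projections are normally compared two vectors at a time, although one projection matrix is applied to the whole database. We ask how much the codes of the other vectors reveal about the similarity $\rho$ of a given pair, when the decoder has nothing but the codes. We answer this for every scalar threshold code, given $k$ projections and $n$ vectors drawn from an unknown, well-spread distribution in an unknown subspace of fixed dimension $d\ge3$.

With **two or more thresholds**, the optimal error is $1/\sqrt{k\min(n,k)}$ up to logarithmic factors. With **one threshold** and $n\ge k$, the error is of order $1/\sqrt k$, and we find the exact constant. The optimal variance factor is $(1+2/d)(1-\rho^2)^2$ for the sign code. For a threshold $t\neq0$, it tends to zero as $t\to0$. The three cases correspond to three symmetry groups, and one polynomial-time algorithm recovers the database up to the relevant group.

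## 1 Introduction

Random projections followed by a coarse quantizer are a standard way to store large collections of vectors for search and learning [4, 6]. Li, Mitzenmacher and Shrivastava [15] compared several coding schemes by the variance of the resulting similarity estimates. They analyze a single pair of vectors. In this paper, we study what changes when the pair is decoded **together with the rest of the database**.

Let $u_1,\dots,u_n\in\mathbb R^D$ be unit vectors. Let $\mathbf R\in\mathbb R^{D\times k}$ have i.i.d. $N(0,1)$ entries, and put $x_{ij}=(u_i\mathbf R)_j$. A **threshold code** is a finite nonempty set $\mathcal B\subset\mathbb R$. It stores the bits
$$1\{x_{ij}>t\},\qquad t\in\mathcal B .$$
The schemes $h_1$ and $h_{w,2}$ of [15] have $\mathcal B=\{0\}$ and $\mathcal B=\{-w,0,w\}$. Uniform quantization $h_w$ with a cutoff is also a threshold code. We want to estimate $\rho=\langle u,v\rangle$, where $u=u_1$ and $v=u_2$.

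### 1.1 A Pair Inside a Database

Vectors orthogonal to $u$ and $v$ have codes independent of the pair's codes, so some structure is necessary. We make the usual low-rank assumption:

- All vectors lie in an unknown subspace of known dimension $d\ge3$, which we identify with $\mathbb R^d$.
- The pair $u,v$ is arbitrary.
- The vectors $u_3,\dots,u_n$ are i.i.d. with an unknown density $\mu$ relative to the uniform probability $\sigma$ on $S^{d-1}$. We assume $1/\kappa\le\mu\le\kappa$ for a known $\kappa>1$.

Then $x_{ij}=\langle u_i,g_j\rangle$, with $g_j\sim N(0,I_d)$ i.i.d. The decoder sees only the $n\times k$ table of codes. The encoding is unchanged, and nothing extra is stored.

### 1.2 Advantages over Pairwise Estimation

Pairwise estimators have variance $V/k$ to first order. This includes the collision estimators of [15] and the later maximum likelihood estimators [16, 17]. Even without quantization, $V\ge(1-\rho^2)^2/(1+\rho^2)$ [14]. We prove the following for joint decoding.

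1. With at least two thresholds, the optimal error is $1/\sqrt{k\min(n,k)}$ up to logarithmic factors, for all large $n$ and $k$. Thus 2 bits per projection beat every pairwise estimator, even at infinite precision.
2. For the sign code and $n\ge k$, the optimal variance factor is exactly $(1+2/d)(1-\rho^2)^2$. No larger database improves it.
3. For a single threshold $t\ne0$ and $n\geq k$, we also find the exact factor. It is asymptotic to $2t^2(1-\rho)^2(1+\rho)/(2d+5)$ as $t\to0$. Moving the threshold slightly off zero therefore improves on the sign code by an arbitrarily large factor.

The closest earlier work on random projections is [12, 13]. It gains constant factors by storing exact angles to auxiliary vectors. Errors of order $1/k$ are known when the decoder has the vectors $g_j$ [9, 11], which ours does not. The guarantees for 1-bit matrix completion in [7] rely on added noise and give slower rates.

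We borrow three ideas. Sphere-preserving maps are used to prove uniqueness in ordinal embedding; see [1] and its account of Shepard's argument. Small distances in geometric graphs are estimated by counting points in thin regions in [5]. Finally, $1+2/d$ is the efficiency constant of Tyler's scatter estimator [19]. That estimator observes the directions $g_j/|g_j|$, and we show that the sign bits alone attain its constant.

### 1.3 Organization

Section 2 describes the symmetries of a code and the statistic we use. Section 3 recovers the database up to symmetry. Section 4 treats codes with two or more thresholds, and Section 5 treats 1-bit codes. Section 6 lists open questions and Section 7 concludes. The proofs are in the appendices.

Constants $c,C$ and $O(\cdot)$ depend only on $d,\kappa,\mathcal B$. We write $P_u=I-uu^\top$ and $L=\log n$. "With high probability" means with probability at least $1-n^{-3}$. Running times are for fixed $d$, with integrals and convex programs solved to inverse polynomial accuracy.

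## 2 The Symmetries of a Code and the Probability of a Small Simplex

We use homogeneous coordinates in $\mathbb R^{r+1}$:

- For the sign code, $r=d-1$, $\ell(u,0)=u$ and $z=g/|g|$.
- For every other code, $r=d$, $\ell(u,t)=(u,-t)$ and $z=(g,1)$.

In both cases a stored bit is $1\{\langle\ell(u,t),z\rangle>0\}$.

The **symmetry group** $\mathcal G$ of the code is given in the following table, where $A$ is any matrix, $B$ is skew-symmetric and $a\in\mathbb R^d$.

| Thresholds | Group $\mathcal G$ | Its vector fields $\mathfrak g$ on $S^{d-1}$ |
|---|---|---|
| $\{0\}$ | $SL_d$ | $P_uAu$ |
| $\{t\}$, $t\ne0$ | connected Lorentz group of the form $t^2\lvert y\rvert^2-y_0^2$ | $Bu+P_ua$ |
| two or more | $SO_d$, acting on the first $d$ coordinates | $Bu$ |

Each matrix $M\in\mathcal G$ has determinant 1. It induces a map $\gamma$ of the sphere such that $M\ell(u,t)$ is a positive multiple of $\ell(\gamma u,t)$. Replacing $u$ by $\gamma u$ and $z$ by $M^{-\top}z$ changes no bit. We identify $\gamma$ with $M$ and write $\|\gamma\|=\|M-I\|$.

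Our statistic generalizes the collision count from two vectors to $r+1$. A **tuple** $T$ consists of $r+1$ unit vectors, each with a threshold from $\mathcal B$. Let $\ell_0,\dots,\ell_r$ be its homogeneous coordinates, and put
$$\Theta(T)=\det(\ell_0,\dots,\ell_r),\qquad c_a=\partial\Theta/\partial\ell_a .$$
Then $\langle\ell_b,c_a\rangle=\Theta\,1\{a=b\}$. For small $\|\gamma\|$, we have
$$\Theta(\gamma T)=\Theta(T)\,\bigl(1+O(\|\gamma\|)\bigr).\tag{1}$$

Let $\nabla_a\Theta$ be the spherical gradient in the $a$-th vector. Put $c_*=c_0$ for the sign code, and $c_*=(0,\dots,0,1)$ otherwise. We call $T$ **regular** if $\nabla_a\Theta\ne0$ and $\langle c_a,c_*\rangle\ne0$ for every $a$. The regular tuples form an open, rotation-invariant set $\mathcal R$. On $\mathcal R$, put $s_a=\operatorname{sgn}\langle c_a,c_*\rangle$.

**Lemma 1.** *There is a smooth positive function $F$ on $\mathcal R$ such that, whenever $\Theta(T)>0$,*
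$$\Pr\bigl(s_a\langle\ell_a,z\rangle>0\text{ for all }a\bigr)=\Theta(T)^rF(T).$$
*For $T$ in a fixed compact subset of $\mathcal R$, this event implies $|\langle\ell_a,z\rangle|\le C\Theta(T)$ for all $a$.*

**Proof:** See Appendix A. □

The event in Lemma 1 can be read from the codes. It says that $z$ falls in the simplex bounded by $r+1$ nearly concurrent hyperplanes. Its frequency therefore measures a small determinant.

The next lemma shows that, to first order, the small determinants determine the data up to $\mathcal G$. For a tangent field $e$, write $d\Theta(e)=\sum_a\langle\nabla_a\Theta,e(u_a)\rangle$, where $u_a$ is the $a$-th vector of the tuple. An integral over tuples is taken against $\sigma^{r+1}$ and summed over the choices of thresholds.

**Lemma 2.** *There is a smooth, rotation-invariant, compactly supported $\chi:\mathcal R\to[0,1]$ such that, for all tangent fields $e\in L^2(\sigma)$,*
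$$Q(e):=\int (d\Theta(e))^2\,\chi\,\delta(\Theta)=\alpha\|e\|^2+\langle e,Ke\rangle\ \ge\ c\,\operatorname{dist}(e,\mathfrak g)^2 .$$
*Here $\delta$ is the Dirac measure, $\alpha>0$, and $K$ has a smooth kernel.*

**Proof:** See Appendix B. □

## 3 Recovering the Database up to Symmetry

In this section $n\le k$, and $n$ exceeds a large constant. If $n>k$, we simply discard vectors. Split the projections into $\lceil\log_2n\rceil+1$ batches of $k'\asymp k/L$ projections each. The first batch gives a starting point, obtained from pairwise counts.

**Lemma 3.** *From one batch, we can compute unit vectors $\tilde u_i\in\mathbb R^d$ in polynomial time with the following property. With high probability, there is an orthogonal matrix $O$ such that*
$$\max_i|\tilde u_i-Ou_i|\le\varepsilon_0:=C\sqrt{L/k'} .$$

**Proof:** See Appendix C. □

From now on, a database tuple consists of $r+1$ distinct indices, in order, with thresholds. We write $T$ when it is evaluated at the true vectors, and $\tilde T$ when it is evaluated at the current estimates. The symbol $\nabla_i$ is the gradient in the vector with index $i$.

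Fix a smooth probability density $\varphi$ supported in $[1,2]$. For a **window width** $\omega$, define
$$\Omega(T)=\chi(T)\,\omega^{-1}\varphi(\Theta(T)/\omega),\qquad (He)_i=n^{-r}\sum_{T\ni i}\Omega(T)\,d\Theta_T(e)\,\nabla_i\Theta(T).$$
Here $e=(e_1,\dots,e_n)$, $d\Theta_T(e)=\sum_{i\in T}\langle\nabla_i\Theta(T),e_i\rangle$ and $\|e\|_\infty=\max_i|e_i|$. Let $\tilde H$ be the same matrix built from the estimates. Fix a compact, rotation-invariant neighborhood $\mathcal R'\subset\mathcal R$ of the support of $\chi$.

**Lemma 4.** *There are constants $C_0,\omega_0$ such that, for each $\omega\in[C_0L/n,\omega_0]$, the following hold with high probability.*

1. *Any two indices lie in at most $Cn^{r-1}\omega$ tuples with $T\in\mathcal R'$ and $|\Theta(T)|\le3\omega$.*
2. *For every $e$ with $e_i\perp u_i$, there is $\xi\in\mathfrak g$ with $\|\xi\|\le C\|e\|_\infty$ and*
$$\max_i|e_i-\xi(u_i)|\le C\|He\|_\infty+C\omega\|e\|_\infty .$$

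**Proof:** See Appendix D. □

**The algorithm.** Start from Lemma 3 with $\varepsilon=\varepsilon_0$. Let $C_1,C_2$ be large constants. While $\varepsilon\ge\varepsilon_*:=C_2L^2/\sqrt{nk}$, take a fresh batch and do the following.

1. Set $\omega=C_1(\varepsilon+L/n)$.
2. For each tuple with $\Omega(\tilde T)>0$, let $\hat p_T$ be the fraction of the batch whose bits on this tuple match the signs $s_a(\tilde T)$. Put
$$Y_T=\frac{\hat p_T-\Theta(\tilde T)^rF(\tilde T)}{r\,\Theta(\tilde T)^{r-1}F(\tilde T)},\qquad y_i=n^{-r}\sum_{T\ni i}\Omega(\tilde T)\,Y_T\,\nabla_i\Theta(\tilde T).$$
3. Minimize $\|y-\tilde H\hat e\|_\infty$ subject to $\hat e_i\perp\tilde u_i$ and $|\hat e_i|\le\varepsilon$. This is a convex program.
4. Replace each $\tilde u_i$ by the normalization of $\tilde u_i+\hat e_i$, and halve $\varepsilon$.

Since $\varepsilon_0/\varepsilon_*\le n$, there are enough batches. Call the output $\hat u_1,\dots,\hat u_n$.

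**Theorem 1.** *For every threshold code, with probability at least $1-n^{-2}$, there are an orthogonal matrix $O$ and $\gamma\in\mathcal G$ such that*
$$\|\gamma\|\le\frac{CL}{\sqrt k},\qquad \max_i|\hat u_i-O\gamma u_i|\le\frac{CL^2}{\sqrt{nk}} .$$

**Proof:** See Appendix E. □

**Remark:** Only a fraction $O(\omega)$ of the projections fall near a given hyperplane, and each of them locates it to within $O(\omega)$. The noise in one round is therefore about $\sqrt{\omega/k}$. The window can shrink until it contains too few vectors or too few projections.

## 4 Codes with Two or More Thresholds

In this case $\mathcal G$ consists of rotations, which preserve all similarities.

**Theorem 2.** *Let $|\mathcal B|\ge2$, and let $m=\min(n,k)$ be sufficiently large.*

1. *Run the algorithm on the first $m$ vectors. With probability at least $1-m^{-2}$,*
$$\max_{i,l\le m}\bigl|\langle\hat u_i,\hat u_l\rangle-\langle u_i,u_l\rangle\bigr|\le\frac{C\log^2m}{\sqrt{km}} .$$
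2. *Let $\mu$ be uniform. For every estimator using all the codes, there is a pair $u,v$ for which*
$$\Pr\Bigl(|\hat\rho-\rho|\ge \frac{c}{\sqrt{km\log k}}\Bigr)\ge\frac14 .$$

**Proof:** Part 1 follows from Theorem 1. For part 2, see Appendix F. □

The theorem applies to $h_{w,2}$ and $h_w$ for any fixed $w$, provided the cutoff retains two thresholds. Up to logarithms, the squared error falls in proportion to $1/n$ until $n$ reaches $k$. It then stays at $1/k^2$. In a large database, accuracy $\epsilon$ thus needs about $1/\epsilon$ projections, whereas pairwise estimation needs about $1/\epsilon^2$.

## 5 The 1-Bit Codes and Comparisons

With one threshold, $\mathcal G$ contains maps that change similarities. These maps can be detected only through the distribution of the projections, and this fixes the variance. Let $X\sim\chi^2_{d+2}$, and define
$$J_0=\Bigl(1+\frac2d\Bigr)(1-\rho^2)^2,\qquad J_t=\frac{2t^2(1-\rho)^2(1+\rho)}{E\bigl[(X-d-1-t^2)^2\,1\{X>t^2\}\bigr]}\quad(t\ne0).$$

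**Theorem 3.** *Let $\mathcal B=\{t\}$, and fix $u,v$ with $|\rho|<1$.*

1. *Suppose $n\ge k$. For every $\eta>0$, there is a polynomial-time estimator with*
$$\limsup_{k\to\infty}k\,E(\hat\rho-\rho)^2\le(1+\eta)J_t .$$
*For $t=0$, we may take $\eta=0$.*
2. *There is a one-parameter subgroup $(\gamma_s)$ of $\mathcal G$ with the following property. Let $E_s$ and $\rho_s$ refer to the database $(\gamma_s^{-1}u_i)$. For every sequence $n=n(k)$ and every estimator,*
$$\liminf_{k\to\infty}\ k\sup_{|s|\le k^{-1/3}}E_s(\hat\rho-\rho_s)^2\ge J_t .$$

**Proof:** See Appendix G. □

The databases in part 2 remain in our model for large $k$, provided the bounds on $\mu$ hold with some room. The table compares the variance factors, with $\theta=\cos^{-1}\rho$.

| Code | Decoding | Variance factor |
|---|---|---|
| sign | pairwise [15] | $(1-\rho^2)\,\theta(\pi-\theta)$ |
| unquantized | pairwise [14] | $(1-\rho^2)^2/(1+\rho^2)$ |
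| sign | joint | $(1+2/d)(1-\rho^2)^2$ |
| one threshold, small $t\neq0$ | joint | $\sim2t^2(1-\rho)^2(1+\rho)/(2d+5)$ |
| two or more thresholds | joint | $0$ |

For signs, joint decoding divides the variance by $\frac d{d+2}\cdot\frac{\theta(\pi-\theta)}{\sin^2\theta}$. This ratio is at least $\frac d{d+2}\cdot\frac{\pi^2}4$, and it is unbounded as $\rho\to1$.

**Should one bit be spent on the sign?** For joint decoding with large $k$, it should not. Signs cannot distinguish the database from its normalized linear images, so $d(d+1)/2-1$ shape parameters must be estimated statistically. A nonzero threshold leaves only $d$ parameters, and the information about them grows like $1/t^2$. The order of limits matters here: $t$ is fixed while $k\to\infty$.

## 6 Future Work

Our results are theoretical, and we have not run experiments. The algorithm takes time polynomial in $k$ and $n^d$. Its constants come partly from a compactness argument, so their dependence on $d$ is not explicit. The bounds in Theorem 2 also differ by logarithmic factors.

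We assume exact low rank, and a density bounded below on the whole sphere. Relaxing either assumption would be valuable. The random-offset scheme of [6] changes its thresholds with each projection, and it is not covered by our theorems.

## 7 Conclusion

The codes of a low-rank database carry much more information about a pair than the pair's own codes do. How much more depends on the symmetry group of the quantizer. Projective symmetry for signs, and Lorentz symmetry for one nonzero threshold, each impose an explicit variance floor. A second threshold removes the floor and gives the rate $1/\sqrt{k\min(n,k)}$, up to logarithmic factors.

## Appendix

We use two standard concentration bounds. Each holds with probability $1-n^{-A}$ for any fixed $A$, with $C$ depending on $A$.

**(U)** Consider a U-statistic of fixed order on $n$ i.i.d. points. Suppose its kernel and the kernel's second moment are both bounded by $b$. Then it differs from its mean by at most $C(\sqrt{bL/n}+bL/n)$. This is Bernstein's inequality combined with Hoeffding's blocking argument [10, Section 5].

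**(V)** Over a class of sets of bounded VC dimension, the empirical measure $\mu_n$ satisfies $\frac12\mu(S)-CL/n\le\mu_n(S)\le2\mu(S)+CL/n$ uniformly [3, Section 5]. This covers sets defined by boundedly many quadratic inequalities.

Since $d\ge3$, a coordinate of a uniform unit vector has bounded density. Hence
$$\sigma\{u:|\langle u,g\rangle-t|\le\lambda\}\le C\lambda/|g| .\tag{2}$$

### A Proof of Lemma 1

For the sign code, let $\varrho(y)=|y|^{-d}/|S^{d-1}|$. Otherwise, let $\varrho(y,y_0)=y_0^{-d-1}\phi_d(y/y_0)1\{y_0>0\}$, where $\phi_d$ is the standard normal density on $\mathbb R^d$. Let $\Delta=\{\beta\ge0:\sum_a\beta_a=1\}$. A change of variables gives
$$\Pr\bigl(z\in\operatorname{cone}(b_0,\dots,b_r)\bigr)=|\det(b_0,\dots,b_r)|\int_\Delta\varrho\Bigl(\sum_a\beta_ab_a\Bigr)d\beta_1\cdots d\beta_r .$$

Our event is the interior of the cone spanned by the vectors $b_a=s_ac_a$. Their determinant is $\pm\Theta^r$, by the formula for the determinant of an adjugate. Let $F$ be the integral above. Every $b_a$ has positive inner product with $c_*$, so $\varrho$ is smooth and positive on their convex hull. Thus $F$ is smooth and positive.

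On the event, $z=\lambda\sum_a\beta_as_ac_a$ with $\beta\in\Delta$. Taking the inner product with $c_*$ shows that $\lambda\le C$ on compact subsets of $\mathcal R$. Hence $|\langle\ell_a,z\rangle|=\lambda\beta_a\Theta\le C\Theta$. □

### B Proof of Lemma 2

**Decomposition.** Take any smooth, invariant, compactly supported $\chi\geq0$ that is positive somewhere on $\{\Theta=0\}$, and expand the square in $Q$. By rotation invariance, the diagonal terms give $\alpha\|e\|^2$ with $\alpha>0$.

Each cross term fixes two vectors and integrates over the other $r-1\ge1$. On $\mathcal R$, the function $\Theta$ is a submersion in each vector separately. The coarea formula therefore gives a smooth kernel $K$.

The null space of $Q$ consists of the solutions of $e=-Ke/\alpha$. It is finite dimensional, and its elements are smooth. By (1), it contains $\mathfrak g$.

Let $\chi$ increase along a sequence whose positivity sets exhaust $\mathcal R$. The null spaces decrease, so they stabilize. Their final value consists of the smooth fields with $d\Theta(e)=0$ on $\mathcal R\cap\{\Theta=0\}$. We show below that every such field lies in $\mathfrak g$. The inequality then follows because $K$ is compact.

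**Linearity on slices.** Fix $g$, and consider the slices $\{u\in S^{d-1}:\langle u,g\rangle=t\}$ with $t\in\mathcal B$ and $|t|<|g|$. For the sign code, take $|g|=1$. For the other codes, suppose that one of these thresholds is nonzero. We claim that there is a vector $f$ with
$$\langle e(u),g\rangle+\langle u,f\rangle=0\quad\text{on all these slices.}\tag{3}$$

Choose $r$ linearly independent points on one slice, using a nonzero threshold unless the code is the sign code. Choose $f$ so that (3) holds at these points. Add one more point on any slice, such that every $r$ of the points are independent. Such points are dense in each slice.

The resulting tuple has $\Theta=0$ and $c_a=\lambda_az$, where all $\lambda_a\ne0$ and $\sum_a\lambda_a\ell_a=0$. It is regular, because $\nabla_a\Theta=\lambda_aP_{u_a}g\ne0$. Hence
$$\sum_a\lambda_a\langle e(u_a),g\rangle=0,\qquad\sum_a\lambda_au_a=0 .$$
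This proves (3) at the added point. Continuity proves it everywhere on the slices.

**The sign code.** There is a unique solution $f(g)\perp g$, and it is smooth in $g$. By (3), the flow of the pair $(e,f)$ preserves the manifold $\{(u,g):\langle u,g\rangle=0\}$. So the flow of $e$ maps great spheres onto great spheres.

The fundamental theorem of projective geometry [2] says that every collineation of real projective space of dimension at least two is induced by a linear map. It follows that $e=P_uAu$ for some $A$.

**A threshold $t\ne0$.** Take $g=tp/\cos s$, with $|p|=1$ and $s>0$ small. The slice consists of the points $u=p\cos s+\zeta\sin s$, where $\zeta\perp p$ is a unit vector.

By (3), $\langle e(u),p\rangle$ is affine in $\zeta$. Since $e(u)\perp u$, so is $\langle e(u),\zeta\rangle$. Differentiating at $s=0$ shows that $\langle D_\zeta e(p),\zeta\rangle$ is affine in $\zeta$. It is also even in $\zeta$, so it is constant.

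This is the conformal Killing equation at $p$. Its smooth solutions on $S^{d-1}$, $d\ge3$, are exactly the fields $Bu+P_ua$ [18].

**Two or more thresholds.** Choose $t\ne0$ and $t'\ne t$ in $\mathcal B$. By the previous case, after subtracting a rotation field we have $e=P_ua$. Take $|g|>\max(|t|,|t'|)$. The slice at $t$ spans $\mathbb R^d$, so (3) forces
$$f=ta-\langle a,g\rangle g/t .\tag{4}$$
On the slice at $t'$, equation (3) becomes
$$(t-t')\bigl(\langle a,u\rangle+\langle a,g\rangle/t\bigr)=0 .$$
Thus $\langle a,u\rangle$ is constant on that slice, so $a$ is parallel to $g$. This holds for all large $g$, and hence $a=0$. □

### C Proof of Lemma 3

Fix $t\in\mathcal B$. For standard normals $x,y$ with correlation $\rho$, the probability $\Pr(x>t,y>t)$ has derivative
$$\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}$$
in $\rho$; see [15, Lemma 1]. This is positive on $(-1,1)$ and at least $c$ on $[0,1)$. Invert the empirical probabilities, restricting the result to $[0,1]$. By Hoeffding's inequality, we obtain estimates $\tilde\rho_{il}$ within $\lambda=C\sqrt{L/k'}$ of $\max(\langle u_i,u_l\rangle,0)$.

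By (V), every cap of angular radius $0.05$ contains $d$ database vectors whose determinant is at least $c$ in absolute value. Choose $d$ anchors with pairwise $\tilde\rho_{il}\ge0.99$ and estimated Gram determinant at least $c^2/2$. Cholesky factorization places them to within $C\lambda$, up to an orthogonal matrix.

Now make six passes. In each pass, consider every unplaced vector. Suppose it has $\tilde\rho_{il}\ge1/4$ with $d$ previously placed vectors whose determinant is at least $c/2$ in absolute value. Then place it by solving the $d$ linear equations. Each pass multiplies the error by at most a constant.

The first pass places all vectors within angle 1 of the first anchor. Suppose all vectors in a cap of radius $\theta\ge1$ are placed. A vector within angle $\theta+1/2$ of its center is within angle 1 of every point of some subcap of radius $1/4$. It is therefore placed in the next pass. Six passes cover the sphere, and we finish by normalizing. □

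### D Proof of Lemma 4

**Counting.** The determinant is affine in each vector. On $\mathcal R'$, its linear coefficient has norm at least $c$. So, by (2), fixing all vectors but one leaves probability at most $C\omega$ for the event $\{T\in\mathcal R',\ |\Theta|\le3\omega\}$.

Condition on two indexed vectors, and apply (U) to the remaining $r-1$ entries of the tuple. Tuples that use $u_1$ or $u_2$ in one of those entries number only $O(n^{r-2})$. A union bound proves part 1. In particular, the off-diagonal blocks of $H$ satisfy $\|H_{il}\|\le C/n$.

**A weighted form.** Put $p_1=p_2=1/n$, and $p_i=1/(n\mu(u_i))$ for $i\ge3$. Let $\|e\|_p^2=\sum_ip_i|e_i|^2$, and define
$$Q_n(e)=\sum_T\Omega(T)\Bigl(\prod_{i\in T}p_i\Bigr)d\Theta_T(e)^2=\sum_ip_i\,e_i^\top M_ie_i+\sum_{i\ne l}p_ip_l\,e_i^\top K_{il}e_l .$$
Since $p_i\le\kappa/n$, we have
$$Q_n(e)\le\frac Cn\sum_i\langle e_i,(He)_i\rangle .\tag{5}$$

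Condition on the indexed vectors. Up to errors $O(1/(n\omega))$, the entries of $M_i$ and $K_{il}$ are U-statistics to which (U) applies with $b=C/\omega$. The weights convert $\mu$ to $\sigma$. By the coarea formula, the means are $\alpha P_{u_i}+O(\omega)$ and $K(u_i,u_l)+O(\omega)$.

Fix a small constant $\eta>0$. For $C_0$ large and $\omega_0$ small, with high probability,
$$\|M_i-\alpha P_{u_i}\|\le\eta,\qquad\|K_{il}-K(u_i,u_l)\|\le\eta\qquad\text{for all }i\ne l .$$
In particular, $H_{ii}\succeq cP_{u_i}$.

**The spectral gap.** Let $\Pi$ be the $L^2$ projection onto $\mathfrak g$, and put $K'=K+\Pi$. This operator has a smooth kernel and depends only on tangential components. By Lemma 2,
$$\langle e,K'e\rangle\ge-(\alpha-c_0)\|e\|^2$$
for some $0<c_0<\alpha$.

Partition the sphere into finitely many pieces of positive measure, so that $K'$ oscillates by at most $\eta$ on each product of pieces. With high probability, every piece $I$ satisfies
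$$\sum_{u_i\in I}p_i\in[1-\eta,1+\eta]\cdot\sigma(I).$$
Taking the pieces small enough also makes $\|\cdot\|_p$ uniformly equivalent to the $L^2$ norm on $\mathfrak g$.

Suppose $e$ is orthogonal to $\mathfrak g$ in the weighted inner product. Then $\Pi$ contributes nothing to the weighted double sum. Let $\bar e$ be the step function equal to $\sigma(I)^{-1}\sum_{u_i\in I}p_ie_i$ on $I$. By Cauchy–Schwarz, $\|\bar e\|^2\le(1+\eta)\|e\|_p^2$. Including the terms $i=l$ in the double sum costs only $O(\|e\|_p^2/n)$. Hence, for $\eta$ small,
$$Q_n(e)\ge\alpha\|e\|_p^2+\langle\bar e,K'\bar e\rangle-C\eta\|e\|_p^2\ge\frac{c_0}2\|e\|_p^2 .$$
With (5), this gives $\|e\|_p\le C\|He\|_\infty$.

The bounds on the blocks of $H$ give $c|e_i|\le|(He)_i|+C\|e\|_p$. Therefore $\|e\|_\infty\le C\|He\|_\infty$.

For general $e$, subtract its weighted projection $\xi$ onto $\mathfrak g$. Then $\|\xi\|\le C\|e\|_\infty$. By (1), $d\Theta_T(\xi)=O(\omega\|\xi\|)$ whenever $\Omega(T)>0$. Part 1 then gives $\|H\xi\|_\infty\le C\omega\|\xi\|$. Applying the preceding bound to $e-\xi$ proves part 2. □

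### E Proof of Theorem 1

The algorithm uses $O(L)$ deterministic window widths. All lie in the range of Lemma 4 when $C_1\ge C_0$ and $n$ is large. We assume that lemma at every width, for both orientations of the subspace. We also assume (V) for slabs. These statements are invariant under rotations.

Condition on the database and the first batch, and choose coordinates so that $O=I$ in Lemma 3. The remaining projections are still i.i.d. standard normal.

We prove by induction that, at the start of each round, there is $\gamma\in\mathcal G$ with
$$\max_i|\tilde u_i-\gamma u_i|\le\varepsilon,\qquad\|\gamma\|\le C\varepsilon_0 .$$
Initially $\gamma$ is the identity. Each round will increase $\|\gamma\|$ by at most $C\varepsilon$, and these increments sum to $O(\varepsilon_0)$. Constants in this proof do not depend on $C_1$ or $C_2$.

**Bias.** Put $e_i^*=P_{\tilde u_i}\gamma u_i$. Then $|e_i^*|\le\varepsilon$ and $\gamma u_i=\tilde u_i+e_i^*+O(\varepsilon^2)$.

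Consider a tuple with $\Omega(\tilde T)>0$. Since $|\tilde u_i-u_i|\le C\varepsilon_0$, the true tuple lies in $\mathcal R'$ and has the same signs $s_a$. Moreover,
$$\Theta(\gamma T)=\Theta(\tilde T)+d\Theta_{\tilde T}(e^*)+O(\varepsilon^2).$$
By (1), $\Theta(T)\in[\omega/2,3\omega]$ when $C_1$ is large.

Lemma 1, equation (1) and the smoothness of $F$ now give
$$E\hat p_T=\Theta(T)^rF(T)=\Theta(\gamma T)^rF(\tilde T)\bigl(1+O(\varepsilon_0)\bigr).$$
Expanding the $r$-th power yields
$$EY_T=d\Theta_{\tilde T}(e^*)+O(\varepsilon^2/\omega+\omega\varepsilon_0).$$
By Lemma 4, each index lies in at most $Cn^r\omega$ of these tuples. Hence
$$\|Ey-\tilde He^*\|_\infty\le C(\varepsilon^2/\omega+\omega\varepsilon_0).$$

**Noise.** Apart from a deterministic term, $y_i$ is an average over $k'$ independent projections. One projection $z$ contributes at most $C(n\omega)^{-r}$ times the number of active tuples that contain $i$ and whose simplex contains $z$.

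By Lemma 1, every member of such a tuple satisfies $|\langle\ell_a,z\rangle|\le C\omega$. Also, the first $d$ coordinates of $z$ have norm at least $c$. This is immediate for the sign code. For the other codes, it holds because a regular tuple must use a nonzero threshold.

By (2) and (V), only $Cn\omega$ vector–threshold pairs satisfy this inequality for a given $z$. Each projection therefore contributes at most $C$. Its contribution is zero unless $|\langle\ell(u_i,t),z\rangle|\le C\omega$ for some $t\in\mathcal B$, which has probability $O(\omega)$.

Apply Bernstein's inequality, and note that $\omega\varepsilon_0\le C\sqrt{\omega L/k'}$. With high probability,
$$\|y-\tilde He^*\|_\infty\le\tau:=C\Bigl(\frac{\varepsilon^2}\omega+\sqrt{\frac{\omega L}{k'}}+\frac L{k'}\Bigr).$$

**The update.** The vector $e^*$ is feasible in step 3. Thus $e=\hat e-e^*$ satisfies $\|e\|_\infty\le2\varepsilon$ and $\|\tilde He\|_\infty\le2\tau$.

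On tuples where either $\Omega(T)$ or $\Omega(\tilde T)$ is nonzero,
$$|\Theta(\tilde T)-\Theta(T)|\le C(\varepsilon+\omega\varepsilon_0).$$
Smoothness and part 1 of Lemma 4 then give
$$\|\tilde H-H\|_{\infty\to\infty}\le C(\varepsilon/\omega+\varepsilon_0).$$
The component of $e_i$ along $u_i$ is $O(\varepsilon\varepsilon_0)$. Applying part 2 of Lemma 4 to the tangential components, we obtain $\xi\in\mathfrak g$ with $\|\xi\|\le C\varepsilon$ and
$$\max_i|e_i-\xi(u_i)|\le C\tau+C\varepsilon(\varepsilon_0+\omega).\tag{6}$$

The new estimate is $\gamma u_i+e_i+O(\varepsilon^2)$. Also,
$$\exp(\xi)\gamma u_i=\gamma u_i+\xi(u_i)+O(\varepsilon\varepsilon_0).$$
So, after enlarging $C$, the right side of (6) bounds the new error relative to $\exp(\xi)\gamma$.

It remains to show that this bound is at most $\varepsilon/2$. We have $\varepsilon^2/\omega\le\varepsilon/C_1$. Since $\varepsilon\ge\varepsilon_*$, $n\le k$ and $k'\asymp k/L$,
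$$\frac L{k'}\le\frac{C\varepsilon}{C_2},\qquad\sqrt{\frac{\omega L}{k'}}\le C\varepsilon\sqrt{\frac{C_1}{C_2}} .$$
Choose $C_1$ large, then $C_2$ large, and then $n$ large enough that $\varepsilon_0+\omega$ is small. This closes the induction. A union bound over the rounds completes the proof. □

### F Proof of Theorem 2, Part 2

Take $v\perp u$, and compare the pair $(u,v)$ with $(u^s,v)$, where $u^s=u\cos s+v\sin s$. Their similarities differ by $\sin s$. By the two-point testing argument, it suffices to make the laws of the two code tables differ by at most $1/2$ in total variation.

Write $g=g_\perp+xu$, where $g_\perp\perp u$ and $x\sim N(0,1)$. Given $g_\perp$, replacing $u$ by $u^s$ moves each threshold on the $x$-axis by at most
$$\delta=Cs(1+|\langle g_\perp,v\rangle|).$$
One projection thus changes the code with probability $O(s)$. Taking $s=c/k$ proves the claim when $n\ge k$.

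Now let $n<k$. Reveal $u_3,\dots,u_n$ and $g_\perp$. The code of $v$ is then known. The thresholds of the other vectors cut the $x$-axis into intervals, and we also reveal the interval containing $x$.

Let $\lambda$ be the smallest distance from a threshold in $\mathcal B$ to a cut or to another threshold, capped at 1. Suppose $\lambda\ge4\delta$. Then only $2|\mathcal B|$ outcomes change probability. Each changes by $O(\delta)$, and each has probability at least $c\lambda$. So the squared Hellinger distance is at most $C\delta^2/\lambda$. In all cases it is at most $C\delta$. It is therefore bounded by $C\min(\delta,\delta^2/\lambda)$.

If $u_i$ produces a cut within distance $y$ of $t$, then $|\langle u_i,g_\perp+tu\rangle-t'|\le y$ for some $t'\in\mathcal B$. By (2), for $y\le c$,
$$\Pr(\lambda\le y\mid g_\perp)\le Cny/|g_\perp| .$$
Integrating the tail gives
$$E\bigl[\min(\delta,\delta^2/\lambda)\mid g_\perp\bigr]\le C\delta^2\Bigl(1+\frac{n\log(1/s)}{|g_\perp|}\Bigr).$$
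Since $g_\perp$ has dimension at least two, the expectation of the right side is $O(ns^2\log(1/s))$.

Given the database, the projections are independent, and squared Hellinger distance is subadditive over products. The total is thus $O(kns^2\log(1/s))$. It is as small as we wish for $s=c/\sqrt{nk\log k}$ with $c$ small. □

### G Proof of Theorem 3

**Scores.** With one threshold, a projection acts on the database through the cap $\{u:\langle u,g\rangle>t\}$. For $t=0$, this is a hemisphere with parameter $z$. For $t\ne0$, it has parameter $g$ when $|g|>|t|$. Otherwise it is, up to a null set, empty or the whole sphere.

The group $\mathcal G$ acts on caps, and we write $\gamma z$ for this action. It preserves the trivial caps. For $\xi\in\mathfrak g$, let $S_\xi$ be the score at $s=0$ of the law of the cap $\exp(s\xi)z$. Put
$$\dot\rho(\xi)=\langle\xi(u),v\rangle+\langle u,\xi(v)\rangle .$$
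Both $S_\xi$ and $\dot\rho(\xi)$ vanish for rotations.

For $t=0$, take $\xi(u)=P_uAu$ with $A$ symmetric and traceless. The parameter $z$ moves with velocity $-P_zAz$. Taking the spherical divergence gives $S_\xi=-d\,z^\top Az$. Also, $\dot\rho(\xi)=\operatorname{tr}(AW)$, where
$$W=uv^\top+vu^\top-\rho(uu^\top+vv^\top).$$
The nonzero eigenvalues of $W$ are $\pm(1-\rho^2)$. For traceless symmetric matrices,
$$E[(z^\top Az)(z^\top Wz)]=\frac{2\operatorname{tr}(AW)}{d(d+2)} .\tag{7}$$
It follows that
$$\max_\xi\frac{\dot\rho(\xi)^2}{ES_\xi^2}=\frac{d+2}{2d}\operatorname{tr}W^2=J_0 .$$

For $t\ne0$, take $\xi(u)=P_ua$. The parameter $g$ moves with the velocity $f$ in (4). On $\{|g|>|t|\}$,
$$S_\xi=\langle g,f\rangle-\operatorname{div}f=\frac{\langle a,g\rangle}{t}\,(d+1+t^2-|g|^2).$$
The score of the trivial cap is zero. Also, $\dot\rho(\xi)=(1-\rho)\langle a,u+v\rangle$. For any function $\zeta$,
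$$E[\langle a,g\rangle\langle b,g\rangle\,\zeta(|g|^2)]=\langle a,b\rangle\,E\zeta(X).\tag{8}$$
Since $|u+v|^2=2(1+\rho)$, we obtain $\max_\xi\dot\rho(\xi)^2/ES_\xi^2=J_t$.

**The lower bound.** Let $\xi$ attain the maximum, and put $\gamma_s=\exp(s\xi)$. The codes of the database $(\gamma_s^{-1}u_i)$ are a function of the vectors $u_i$ and the caps $\gamma_sz_j$. Reveal both. The law of the $u_i$ does not depend on $s$.

The caps are i.i.d., with a density smooth in $s$. For $t\ne0$, smoothness also holds at the hemispheres, where the Gaussian density vanishes to infinite order. By the group action, the Fisher information equals $ES_\xi^2$ for every $s$.

Put a rescaled smooth prior on $|s|\le k^{-1/3}$, with Fisher information $O(k^{2/3})$. The van Trees inequality [8] bounds the Bayes risk from below by
$$\frac{\bigl(E\,d\rho_s/ds\bigr)^2}{k\,ES_\xi^2+O(k^{2/3})}=\frac{J_t+o(1)}k .$$

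**An influence function.** For $t=0$, let
$$\psi(z)=-\tfrac{d+2}2\,z^\top Wz .$$
For $t\ne0$, let
$$\psi(g)=(1-\rho)\langle u+v,g\rangle\,\zeta(|g|^2).$$
Here $\zeta$ is smooth with compact support in $(t^2,\infty)$, and $E[\zeta(X)(d+1+t^2-X)]=t$. We set $\psi=0$ on all other caps.

By (7) and (8),
$$E\psi=0,\qquad E[\psi S_\xi]=\dot\rho(\xi)\quad\text{for all }\xi\in\mathfrak g .\tag{9}$$
For $t=0$, we have $E\psi^2=J_0$. For $t\ne0$, let $\zeta$ approximate in $L^2$ the appropriate multiple of $(d+1+t^2-X)1\{X>t^2\}$. This makes $E\psi^2\le(1+\eta)J_t$. In the rest of the proof, constants may depend on $\zeta$.

**Decoding the projections.** Apply Theorem 1 to $n=k$ vectors, so that $\varepsilon_*\asymp L^2/k$. The following steps are equivariant under orthogonal maps, so we may take $O=I$. Write $\gamma=\exp(\xi)$, with $\|\xi\|\le CL/\sqrt k$.

Fix a compact neighborhood $Z$ of the support of $\psi$ in the parameter space. For each projection $j$, search a grid of mesh $\varepsilon_*$ in $Z$. We seek a point $\hat z_j$ that predicts bit $i$ correctly whenever
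$$|\langle\ell(\hat u_i,t),\hat z_j\rangle|>C\varepsilon_* .$$
If $\gamma z_j\in Z$, a nearest grid point qualifies. If no point qualifies, set $\psi(\hat z_j)=0$.

Suppose $\hat z_j$ qualifies. Outside a slab of width $O(\varepsilon_*)$, the symmetric difference of the caps $\hat z_j$ and $\gamma z_j$ contains no point $\gamma u_i$. By (V) and (2), this symmetric difference has measure $O(\varepsilon_*)$.

Comparing the areas of the two caps shows that their radii differ by $O(\varepsilon_*)$. Comparing their first moments shows the same for their centers. We use here that the radii of the caps in $Z$ stay away from $0$ and $\pi$. Thus, for every $j$,
$$\psi(\hat z_j)=\psi(\gamma z_j)+O(\varepsilon_*).$$

**The estimator.** Expand $\psi(\exp(\xi)z_j)$ to first order in $\xi$. Apply Hoeffding's inequality to the finitely many bounded first derivatives, and use (9). With high probability,
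$$\frac1k\sum_j\psi(\hat z_j)=\frac1k\sum_j\psi(z_j)+\dot\rho(\xi)+O(L^2/k).$$
Theorem 1 also gives
$$\langle\hat u_1,\hat u_2\rangle=\rho+\dot\rho(\xi)+O(L^2/k).$$

The function $\psi$ depends on the unknown pair, so we use $\hat\psi$, built from $\hat u_1,\hat u_2$. Both are linear combinations of fixed mean-zero functions, namely the entries of $zz^\top-I/d$ or of $g\,\zeta(|g|^2)$. By the same expansion, the averages of these functions over the $\hat z_j$ are $O(L/\sqrt k)$. The coefficients change by $O(L/\sqrt k)$, so the substitution costs $O(L^2/k)$.

Therefore, with probability $1-O(k^{-2})$,
$$\hat\rho:=\langle\hat u_1,\hat u_2\rangle-\frac1k\sum_j\hat\psi(\hat z_j)=\rho-\frac1k\sum_j\psi(z_j)+O(L^2/k).$$
After clipping $\hat\rho$ to $[-1,1]$, its mean squared error is at most $E\psi^2/k+o(1/k)$. □
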